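\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\am}{am}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{Optimal Heavy-Ball Thresholding Algorithms and the Limits of
Acceleration in Sparse Least Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Momentum is routinely added to nonconvex thresholding
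algorithms. We determine how much it, or any other device, can gain in the worst
case. The error of a point is the decrease that one more thresholding step would
guarantee, and $\Delta$ bounds the initial objective gap. For
sparsity-constrained least squares, the minimax error after $N$ gradient
evaluations is exactly $\Delta/(2N+1)$. It is attained by changing one term in the
heavy-ball-based hard thresholding algorithm. No randomized algorithm does better,
even with pursuit steps and on matrices arbitrarily close to an isometry. For
$\|A\|^2\le L$ and penalties of concavity $\sigma\in[0,L)$, the minimax error has
order $\Delta(N^{-2}+\sqrt{\sigma/L}\,N^{-1})$, and the lower bound holds for the
minimax concave penalty itself. Acceleration thus fades at a definite rate as soft
thresholding turns into hard thresholding. We also find, for every $N$ and
$\sigma$, the best constant in the $N$-step sufficient decrease inequality, and a
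momentum algorithm that attains it.

\section{Introduction}

A sparse signal is usually estimated from inaccurate linear measurements
$y\in\R^m$ by solving a problem of the form
\begin{equation}\label{P}
\min_{x\in\R^n}F(x):=f(x)+g(x),\qquad f(x)=\tfrac12\|y-Ax\|^2,\qquad \|A\|^2\le L,
\end{equation}
where $g$ promotes sparsity. If $g$ is the indicator function of the $k$-sparse
vectors, then \eqref{P} is
\begin{equation}\label{P0}
\min_x\{\tfrac12\|y-Ax\|^2:\ \|x\|_0\le k\},
\end{equation}
and the proximal map of $g$ is the hard thresholding operator $\mathcal H_k$. The
penalty $\lambda\|x\|_1$ gives the Lasso and soft thresholding. Between the two
lies the minimax concave penalty (MCP) \cite{Zhang},
\begin{equation}\label{MCP}
g(x)=\sum_j\phi(x_j),\qquad \phi(t)=\int_0^{|t|}\max\{\lambda-\sigma u,0\}\,du .
\end{equation}
Its proximal map with stepsize $1/L$, called firm thresholding, is soft
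thresholding for $\sigma=0$ and tends to a hard thresholding rule as
$\sigma\to L$.

We begin with what is known about acceleration. For $g=0$, the heavy-ball method
\cite{Polyak} and the Chebyshev iteration are much faster than gradient descent,
and the optimal rates are classical \cite{Nemirovsky}. Acceleration survives when
$g$ is convex \cite{BT}, and exactly optimal methods are available for general
smooth convex losses \cite{OptISTA,ProxITEM}. Momentum has therefore also been
added to iterative hard thresholding (IHT) \cite{BD} and hard thresholding pursuit
(HTP) \cite{Foucart}; see \cite{CGIHT,KK,MM}. Our starting point is the work of
Sun, Zhou, Zhao and Meng \cite{SZZM}. Their heavy-ball-based hard thresholding
algorithm (HBHT) is
\begin{equation}\label{HBHT}
u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1}),\qquad x^{p+1}=\mathcal H_k(u^p),
\end{equation}
and its pursuit version is called HBHTP. Under the restricted isometry property
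(RIP), they show that the iterates approach, at a linear rate, a ball around the
signal whose radius is proportional to the noise. Their experiments show a clear
benefit from momentum, but their bounds do not improve with $\beta$. The bounds
also say nothing about the iteration inside that ball, or when the RIP fails.

The purpose of this paper is to find out how far thresholding can be accelerated.
Since \eqref{P0} is NP-hard, the realistic target is a fixed point of the
thresholding step. We measure progress by the \emph{thresholding gap}
\begin{equation}\label{gap}
\G(x):=\max_z\Big\{\ip{\nabla f(x)}{x-z}-\frac L2\|z-x\|^2+g(x)-g(z)\Big\}.
\end{equation}
This standard quantity \cite{KNS,TSP} is the decrease guaranteed by one
thresholding step from $x$ with stepsize $1/L$. It vanishes exactly at the fixed
points of that step, which for \eqref{P0} are the $L$-stationary points of
\cite{BE}. For $g=0$ it equals $\|\nabla f(x)\|^2/(2L)$. Suppose that
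$F(x^0)-\inf F\le\Delta$. Then $N$ plain thresholding steps produce a point with
$\G\le\Delta/(N+1)$, while for $g=0$ a Chebyshev method gives
$\G\le\Delta/(2N+1)^2$. We prove three results on how much of this gain survives.
\begin{itemize}
\item[(a)] For \eqref{P0}, the minimax gap after $N$ gradient evaluations is
exactly $\Delta/(2N+1)$ (Theorems \ref{up-hard} and \ref{low-hard}). It is attained
by \eqref{HBHT} with $x^{p-1}$ replaced by $u^{p-1}$. The lower bound holds for all
randomized algorithms, allows pursuit steps, and persists for arbitrarily small
restricted isometry constants. Hence nothing improves on the worst case of IHT by
more than a factor of two.
\item[(b)] For the MCP with $0\le\sigma<L$, the minimax gap lies between two
absolute multiples of $\Delta(N^{-2}+\sqrt{\sigma/L}\,N^{-1})$ (Corollary
\ref{up-firm} and Theorem \ref{low-firm}).
\item[(c)] If $g+\frac\sigma2\|\cdot\|^2$ is convex, then $N$ steps of an explicit
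momentum algorithm give $r\in\partial F(x^N)$ with
$\|r\|^2\le2\nu_N(F(x^0)-F(x^N))$. The constant $\nu_N$ has a closed form in Jacobi
elliptic functions, and no algorithm achieves a smaller one (Theorems
\ref{descent} and \ref{low-descent}).
\end{itemize}

The order of the upper bound in (b) is not new. It is known for weakly convex
problems through accelerated proximal point schemes \cite{CDHS18,KMM}, whose
logarithmic factors are removed in \cite{LOZ}. The known lower bounds
\cite{CDHS20,ZG}, however, hide the nonconvexity in a specially built nonquadratic
function. They do not apply to \eqref{P}, where the unknown part is a convex
quadratic and the nonconvex part is fully known. Sharp constants for small
gradients have been studied for fixed-step methods on smooth convex functions
\cite{KF,GJP}. To our knowledge, (a), (c) and the lower bound in (b) for
$\sigma>0$ are new.

We use several earlier ideas. The analysis of (a) rests on the forward--backward
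envelope \cite{TSP}, and the algorithm is an over-relaxed forward--backward
iteration, which is known for convex $g$ \cite{CKCH}. The proof of (c) compares
each iterate with the last one, as in \cite{KF,YKSR}. The lower bounds combine
tridiagonal instances and resisting oracles, both classical in this subject, with
the use of a Gaussian matrix to mask hidden vectors \cite{SER}.

Section \ref{s2} contains the notation, some identities and the two algorithms.
Their performance is analyzed in Section \ref{s3}, and their optimality is proved
in Section \ref{s4}. The last section concludes.

\section{Preliminary and algorithms}\label{s2}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate
vectors, $\one$ for the vector of ones, and $t_\pm=\max\{\pm t,0\}$, applied
entrywise to vectors. The vector $x_T$ agrees with $x$ on the index set $T$ and is
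zero elsewhere. For a positive semidefinite $D$, put $\|x\|_D^2=\ip{x}{Dx}$.

The function $g$ is proper and lower semicontinuous. It is
\emph{$\sigma$-weakly convex} if $g+\frac\sigma2\|\cdot\|^2$ is convex, and then
$\partial F(x):=\nabla f(x)+\partial(g+\frac\sigma2\|\cdot\|^2)(x)-\sigma x$. The MCP
is $\sigma$-weakly convex. We always assume that $g$ is either bounded below or
$\sigma$-weakly convex with $0\le\sigma<L$, so the maximum in \eqref{gap} is
attained. Finally,
$\prox_{\tau g}(u)=\arg\min_z\{g(z)+\|z-u\|^2/(2\tau)\}$.

\begin{Def}
An $(N,q)$-algorithm knows $n,g,x^0,L$ and $\Delta$. In each of $N$ rounds it
chooses $q$ points and receives the gradient $\nabla f(x)=A^T(Ax-y)$ at each of
them. It then returns a point $\hat x$. Its choices are arbitrary measurable
functions of the earlier answers and, if it is randomized, of a random seed.
\end{Def}

Our algorithms have $q=1$, while our lower bounds hold for every fixed $q$. The
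gradients at $0$ and at $e_j$, $j\in T$, determine the least squares solution on
$T$ and the gradient there. So a pursuit step of HTP or HBHTP costs one round with
$q=k+1$.

\subsection{Basic identities}

Put $D=LI-A^TA\succeq0$ and define the envelope
$E(\xi)=\min_z\{F(z)+\frac12\|z-\xi\|_D^2\}$.

\begin{Lem}\label{env}
(i) One has $\G=F-E$ and $E\ge\inf F$, and $E-\frac12\|\cdot\|_D^2$ is concave. The
minimizers in $E(\xi)$ are the points of $\prox_{g/L}(\xi-\nabla f(\xi)/L)$.

(ii) If $g$ is $\sigma$-weakly convex and $r\in\partial F(x)$, then
$\G(x)\le\|r\|^2/(2(L-\sigma))$.
\end{Lem}

\begin{proof}
Since $f$ is quadratic,
\[
F(z)+\tfrac12\|z-\xi\|_D^2=f(\xi)+\ip{\nabla f(\xi)}{z-\xi}+\tfrac L2\|z-\xi\|^2+g(z).
\]
Moreover, $E(\xi)-\frac12\|\xi\|_D^2$ is a minimum of affine functions of $\xi$. This
gives (i). In case (ii), the displayed function of $z$ with $\xi=x$ is
$(L-\sigma)$-strongly convex and has the subgradient $r$ at $z=x$.
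\end{proof}

The coefficients of our second algorithm come from the Jacobi functions
$\sn,\cn,\dn$ with modulus $\varkappa\in[0,1)$ and quarter period $K$
\cite[Chapter 22]{NIST}. Given $N\ge1$ and $0\le\sigma<L$, choose $\varkappa$ so that
\begin{equation}\label{nu}
\varkappa\,\sn h=\sqrt{\sigma/L}\quad\text{for } h=\frac{K}{2N+1},
\qquad\text{and put}\qquad \nu_N=(L-\sigma)\frac{\sn^2h}{\cn^2h}.
\end{equation}
This is possible because $\varkappa\sn h$ is continuous in $\varkappa$, vanishes at
$\varkappa=0$, and tends to $1$ as $\varkappa\to1$. For $1\le i,j\le N+1$, let
$\vartheta_i=(2N+3-2i)h$ and
\begin{gather*}
t_i=\frac{\cn\vartheta_i}{\cn h},\qquad c_i=\frac{\dn h\,\sn\vartheta_i}{\cn h},\qquad
a_i=(-1)^i\frac{\sn h\,\dn\vartheta_i}{\cn h},\\
\mu_{ij}=\nu_N-(L-\sigma)a_ia_j-\sigma c_ic_j,\qquad
\omega_{ij}=1+a_ia_j-t_it_j-c_ic_j .
\end{gather*}
Then $0=t_1<\dots<t_{N+1}=1$, the $c_i$ are positive, and the $a_i$ are nonzero and
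alternate in sign. For $\sigma=0$ the three functions are $\sin,\cos,1$, and
$h=\pi/(4N+2)$.

\begin{Lem}\label{coef}
One has $\mu_{ii}=\omega_{ii}=\omega_{i,i+1}=0$ and $\mu_{i,i+1}>0$. Moreover,
\begin{equation}\label{nubound}
\sigma<\nu_N\le\sigma+L\tan^2\frac{\pi}{4N+2}\le\sigma+\frac L{N^2}.
\end{equation}
\end{Lem}

\begin{proof}
Write $\mathsf s,\mathsf c,\mathsf d$ for $\sn h,\cn h,\dn h$. Both
$\mathsf c^2(1+a_i^2)$ and $\mathsf c^2(t_i^2+c_i^2)$ equal
$1-\varkappa^2\mathsf s^2\sn^2\vartheta_i$, so $\omega_{ii}=0$. By \eqref{nu},
$(L-\sigma)\varkappa^2\mathsf s^2=\sigma\mathsf d^2$, which gives $\mu_{ii}=0$. It
follows that
$2\mu_{i,i+1}=(L-\sigma)(a_i-a_{i+1})^2+\sigma(c_i-c_{i+1})^2>0$.

Put $Z=\sn^2(\vartheta_i-h)$ and $Y=1-\varkappa^2\mathsf s^2Z$. The addition formulas
give
\[
\sn\vartheta_i\sn\vartheta_{i+1}=\frac{Z-\mathsf s^2}{Y},\quad
\cn\vartheta_i\cn\vartheta_{i+1}=\frac{\mathsf c^2-\mathsf d^2Z}{Y},\quad
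\dn\vartheta_i\dn\vartheta_{i+1}=\frac{\mathsf d^2-\varkappa^2\mathsf c^2Z}{Y}.
\]
Hence $\mathsf c^2Y(1+a_ia_{i+1})$ and $\mathsf c^2Y(t_it_{i+1}+c_ic_{i+1})$ both equal
$\mathsf c^2-\mathsf s^2\mathsf d^2$, so $\omega_{i,i+1}=0$.

Finally, $\nu_N-\sigma=L(1-\varkappa^2)\mathsf s^2/\mathsf c^2=L\cot^2\am(K-h)>0$. The
amplitude $\am$ is concave on $[0,K]$ because its derivative $\dn$ is
nonincreasing. Thus $\am(K-h)\ge\frac\pi2-\frac\pi{4N+2}$. The last inequality in
\eqref{nubound} follows from $\tan t\le4t/\pi$ on $[0,\pi/4]$.
\end{proof}

\subsection{Algorithms}

The first algorithm works for any $g$. For \eqref{P0} it is \eqref{HBHT} with
$\alpha=(1+\beta)/L$, except that the momentum is measured from $u^{p-1}$ rather
than from $x^{p-1}$. For $\beta=0$ it is IHT.

\begin{algorithm}[H]
\caption{Relaxed Heavy-Ball Thresholding (RHBT)}
Input $(A,y,g,L)$, $\beta\in[0,1]$ and $x^0$. Set $u^0=x^0+\frac1LA^T(y-Ax^0)$.
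For $p=1,2,\dots$:
\begin{itemize}
\item[S1.] Choose $x^p\in\prox_{g/L}(u^{p-1})$. For \eqref{P0}, this is
$x^p=\mathcal H_k(u^{p-1})$.
\item[S2.] Set $u^p=x^p+\frac{1+\beta}{L}A^T(y-Ax^p)+\beta(x^p-u^{p-1})$.
\end{itemize}
\end{algorithm}

The second algorithm is for $\sigma$-weakly convex $g$. Its parameters change from
step to step, a possibility raised in \cite{SZZM}.

\begin{algorithm}[H]
\caption{Elliptic Heavy-Ball Thresholding (EHBT)}
Input $(A,y,g,L,\sigma)$, $N$ and $x^0$. Set $Q=A^TA-\sigma I$, $b=A^T(y-Ax^0)$,
$\hat g=g+\frac\sigma2\|\cdot-x^0\|^2$ and $d^0=0$. For $p=1,\dots,N$:
\begin{itemize}
\item[S1.] Set $h^p=\sum_{j=1}^{p-1}(\mu_{p+1,j}I+\omega_{p+1,j}Q)v^j$ and
\[
u^p=x^{p-1}+\frac{(1-t_{p+1})d^{p-1}+(t_{p+1}-t_p)b-(1-t_p)h^p}{\mu_{p+1,p}} .
\]
\item[S2.] With $\tau_p=(t_{p+1}-t_p)/\mu_{p+1,p}$, set
\[
x^p=\prox_{\tau_p\hat g}(u^p),\qquad v^p=\frac{x^p-x^{p-1}}{1-t_p},\qquad
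d^p=h^p+\mu_{p+1,p}v^p .
\]
\end{itemize}
\end{algorithm}

The vector $h^p$ is obtained from the four running sums of $v^j$, $t_jv^j$, $a_jv^j$
and $c_jv^j$ by one product with $Q$. Since $h^1=0$, EHBT uses $N$ gradients in all,
including $b$, and stores a fixed number of vectors. Also,
\[
\prox_{\tau\hat g}(u)=\prox_{\tau'g}\Big(\frac{u+\tau\sigma x^0}{1+\tau\sigma}\Big),
\qquad \tau'=\frac{\tau}{1+\tau\sigma},
\]
so for the MCP step S2 is one firm thresholding.

\section{Analysis of RHBT and EHBT}\label{s3}

\subsection{Guaranteed performance for arbitrary penalties}

\begin{Thm}\label{up-hard}
If $F(x^0)-\inf F\le\Delta$, then the iterates of RHBT satisfy
\[
\G(x^0)+(1+\beta)\sum_{p=1}^N\G(x^p)\le\Delta\qquad\text{for every }N\ge1 .
\]
In particular, $\beta=1$ gives $\min_{0\le p\le N}\G(x^p)\le\Delta/(2N+1)$.
\end{Thm}

\begin{proof}
Put $\xi^0=x^0$ and $\xi^p=x^p+\beta(x^p-\xi^{p-1})$. Since $\nabla f$ is affine,
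induction gives $u^p=\xi^p-\nabla f(\xi^p)/L$. By Lemma \ref{env}(i),
\[
F(x^p)=E(\xi^{p-1})-\tfrac12\|x^p-\xi^{p-1}\|_D^2 .
\]
We have $x^p=(\beta\xi^{p-1}+\xi^p)/(1+\beta)$, so the concavity of
$E-\frac12\|\cdot\|_D^2$ yields
\[
E(x^p)\ge\frac{\beta E(\xi^{p-1})+E(\xi^p)}{1+\beta}-\frac\beta2\|x^p-\xi^{p-1}\|_D^2 .
\]
Subtracting and using $\beta\le1$ gives $(1+\beta)\G(x^p)\le E(\xi^{p-1})-E(\xi^p)$.
Sum over $p$, add $\G(x^0)=F(x^0)-E(\xi^0)$, and use $E(\xi^N)\ge\inf F$.
\end{proof}

The $N$ gradients that produce $x^N$ also determine $\G(x^p)$ for $p<N$. So we
obtain an $(N,1)$-algorithm by returning the first of these iterates that meets the
bound, or $x^N$ if there is none.

\subsection{Guaranteed performance for weakly convex penalties}

\begin{Thm}\label{descent}
Let $g$ be $\sigma$-weakly convex with $0\le\sigma<L$, and let $g(x^0)<\infty$. Then
the last iterate of EHBT has a subgradient $r\in\partial F(x^N)$ with
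\begin{equation}\label{desc}
\|r\|^2\le2\nu_N\big(F(x^0)-F(x^N)\big).
\end{equation}
\end{Thm}

\begin{proof}
Translate so that $x^0=0$, and write $\nu=\nu_N$. Up to a constant,
$F(x)=\frac12\ip{x}{Qx}-\ip bx+\hat g(x)$. Put
$s^p=(u^p-x^p)/\tau_p\in\partial\hat g(x^p)$ and $w^p=b-s^p$. Then
$r:=Qx^N-w^N\in\partial F(x^N)$. Steps S1 and S2 give
\[
(1-t_p)d^p=(1-t_{p+1})d^{p-1}+(t_{p+1}-t_p)w^p .
\]
Hence $d^N=w^N$. For $j<N$, let $m_j=(1-t_{j+1})^{-1}-(1-t_j)^{-1}>0$. Solving the
recursion and using $t_1=0$, we get
\begin{equation}\label{dp}
d^p=t_{p+1}w^N+(1-t_{p+1})\sum_{j=1}^pm_j(s^N-s^j)\qquad(p<N).
\end{equation}
Put $z=-r/\nu$ and define $v^{N+1}$ by $\sum_{j=1}^{N+1}v^j=z$. Since
$\sum_j(1-t_j)v^j=x^N$, we have $\sum_jt_jv^j=z-x^N$. By \eqref{dp} and the
monotonicity of $\partial\hat g$,
\begin{equation}\label{lowS}
\sum_{p=1}^N\ip{d^p}{v^{p+1}}=\ip{w^N}{z-x^N}+\sum_{j<N}m_j\ip{s^N-s^j}{x^N-x^j}
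\ge\ip{w^N}{z-x^N}.
\end{equation}
On the other hand, put $z_a=\sum_ja_jv^j$ and $z_c=\sum_jc_jv^j$. Lemma \ref{coef}
and the definitions of $\mu_{ij}$ and $\omega_{ij}$ give
\begin{align*}
2\sum_{p=1}^N\ip{d^p}{v^{p+1}}
&=\sum_{i,j=1}^{N+1}\ip{v^i}{(\mu_{ij}I+\omega_{ij}Q)v^j}\\
&=\ip{z}{(\nu I+Q)z}-\ip{z-x^N}{Q(z-x^N)}-\|z_a\|_D^2-\|Az_c\|^2\\
&\le\nu\|z\|^2+2\ip{Qx^N}{z}-\ip{x^N}{Qx^N}.
\end{align*}
Combine this with \eqref{lowS} and with $\nu\|z\|^2+2\ip rz=-\|r\|^2/\nu$. We obtain
\[
\frac{\|r\|^2}{2\nu}\le\ip{b}{x^N}-\frac12\ip{x^N}{Qx^N}-\ip{s^N}{x^N}\le F(0)-F(x^N),
\]
where the last step is the subgradient inequality for $\hat g$ at $x^N$.
\end{proof}

\begin{Cor}\label{up-firm}
Let $g$ be $\sigma$-weakly convex with $0\le\sigma<L$, and let
$F(x^0)-\inf F\le\Delta$. With at most $N$ gradient evaluations one finds $\hat x$
with
\[
\G(\hat x)\le12\Big(\frac1{N^2}+\frac{\sqrt{\sigma/L}}{N}\Big)\Delta .
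\]
\end{Cor}

\begin{proof}
If $\sigma>L/2$, use Theorem \ref{up-hard}. Otherwise put
$M=\min\{N,\lceil\sqrt{L/\sigma}\,\rceil\}$, with $M=N$ if $\sigma=0$. Make
$\lfloor N/M\rfloor\ge N/(2M)$ runs of EHBT of length $M$, each starting where the
previous one ended. The decreases in \eqref{desc} add up to at most $\Delta$. By
Lemma \ref{env}(ii) and \eqref{nubound}, some run ends at a point with
\[
\G\le\frac{4M\nu_M}{LN}\Delta\le\Big(\frac{4M\sigma}{LN}+\frac4{MN}\Big)\Delta .
\]
Now use $M\sigma/L\le2\sqrt{\sigma/L}$ and $1/M\le1/N+\sqrt{\sigma/L}$. The output is
selected as after Theorem \ref{up-hard}.
\end{proof}

\section{Optimality of RHBT and EHBT}\label{s4}

Each lower bound starts from a small tridiagonal problem in which every vector
supported on the first $N$ coordinates is a poor output. The first step is to hide
such a problem from an arbitrary algorithm. The usual rotation of coordinates is
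not available, because it would change $g$.

\subsection{Hiding a tridiagonal problem}

Let $n=dsB$, and partition $\{1,\dots,n\}$ into $d$ groups, each consisting of $s$
cells of size $B$. A \emph{selection} picks one index in every cell. Let $S_i$ be the
set of indices picked in group $i$, and put $v_i=\one_{S_i}/\sqrt s$ and
$V=[v_1,\dots,v_d]$. For a symmetric $J\in\R^{d\times d}$, define
\[
G_V=LI-V(LI-J)V^T .
\]

\begin{Lem}\label{hide}
Let $d>N$, $\rho\in\R$ and $\eta\in(0,1)$, and let $J$ be symmetric and tridiagonal
with $0\preceq J\preceq LI$. Consider an $(N,q)$-algorithm in either of two cases:
\begin{itemize}
\item[(i)] it is randomized, $s=1$, and $B$ is large in terms of $(J,L,N,q,\eta)$;
\item[(ii)] it is deterministic, and
$\sqrt{2(qN+1)/s}+B^{-1/2}\le\eta/(1+2L+|\rho|)$.
\end{itemize}
Then for every $b^0\in\R^n$ there are a selection, a matrix $A\in\R^{n\times n}$ and
a vector $y$ with
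\[
\|A\|^2\le L,\qquad\|A^TA-G_V\|\le\eta,\qquad\|A^Ty-b^0-\rho v_1\|\le\eta,
\]
such that, with probability at least $1-\eta$,
\begin{equation}\label{miss}
|\ip{v_i}{\hat x}|\le\eta\|\hat x\|\qquad\text{for all }i>N .
\end{equation}
\end{Lem}

\begin{proof}
It suffices to construct $\nabla f(x)=Gx-b$ with $0\prec G\preceq LI$, and then to
take $A=G^{1/2}$ and $y=A^{-1}b$.

(i) Choose the selection uniformly at random. Let $W$ be an independent symmetric
matrix whose entries on and above the diagonal are independent centered Gaussians,
of variance $2$ on the diagonal and $1$ elsewhere. With $\epsilon=\min\{1,\eta/L\}$,
put
\[
G=(1-\epsilon)G_V+\frac{\epsilon L}2I+\frac{\epsilon L}{6\sqrt n}W,\qquad
b=b^0+\rho v_1 .
\]
Since $\|W\|/\sqrt n\to2$ in probability, the event $\|W\|<3\sqrt n$ has probability
tending to one. On this event, $0\prec G\prec LI$ and $\|G-G_V\|\le\eta$.

We may give the algorithm the product $Gw$ for each query $w$, and also the vector
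$v_1$ at the end of the first round. By Gram--Schmidt, adding dummy queries if
necessary, we may assume that its queries $w_1,\dots,w_{qN}$ are orthonormal. Let
$P_t$ project onto the orthogonal complement of $w_1,\dots,w_{t-1}$. As $G$ is
symmetric, $Gw_t$ is determined by the past and $o_t:=P_tGw_t$. By orthogonal
invariance and induction on $t$, given $V$, the seed and the past answers,
$P_tWP_t$ is a Gaussian matrix of the same type on the range of $P_t$. So the
conditional law of $o_t$ is
\begin{equation}\label{law}
\mathcal N\Big(P_t\big[(1-\epsilon)G_V+\tfrac{\epsilon L}2I\big]w_t,\
\frac{\epsilon^2L^2}{36n}(P_t+w_tw_t^T)\Big).
\end{equation}

Let $\mathbb P$ be the joint law of $V$, the seed and the $o_t$. Let $\mathbb P'$ be
the law obtained when, in every round $p$, the columns $v_i$ with $i>p$ are replaced
by zero in \eqref{law}. Under $\mathbb P'$, the queries of round $p$ are independent
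of $v_p,\dots,v_d$. Hence they satisfy $\mathbb E'\ip{v_i}{w_t}^2\le1/B$ for $i\ge p$.
Since $J$ is tridiagonal, the two conditional means of $o_t$ differ by a vector of
squared norm at most $4L^2\sum_{i\ge p}\ip{v_i}{w_t}^2$. Let $Z_t$ be this squared
norm multiplied by $36n/(\epsilon L)^2$. As $n=dB$,
\[
\mathbb E'Z_t\le144\,d^2/\epsilon^2\qquad\text{for every }B .
\]

Now take any sequence of algorithms indexed by $B\to\infty$. We claim that
$\mathbb P'(\mathcal E_B)\to0$ implies $\mathbb P(\mathcal E_B)\to0$ whenever the events
$\mathcal E_B$ are determined by $V$, the seed and $o_1,\dots,o_t$. For $t=0$ the two
laws agree. Assume the claim for $t-1$. Let $\pi_B$ and $\pi'_B$ be the conditional
probabilities of $\mathcal E_B$ under the two laws, given $V$, the seed and
$o_1,\dots,o_{t-1}$. The likelihood ratio of the two Gaussians has second moment at
most $e^{Z_t}$, so the Cauchy--Schwarz inequality gives $\pi_B^2\le e^{Z_t}\pi'_B$.
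Under $\mathbb P'$, the factor $e^{Z_t}$ is bounded in probability and $\pi'_B\to0$ in
probability. Thus $\pi_B\to0$ in $\mathbb P'$-probability, and also in
$\mathbb P$-probability by the induction hypothesis. Taking expectations proves the
claim.

Under $\mathbb P'$ the output is independent of $v_{N+1},\dots,v_d$. By Markov's
inequality, \eqref{miss} fails with $\mathbb P'$-probability at most $d/(B\eta^2)$. So
it fails with $\mathbb P$-probability tending to zero. The convergence is uniform over
algorithms because the sequence was arbitrary. By averaging, some fixed pair
$(V,W)$ has all the required properties.

(ii) Put $M=qN+1$. Consider the polytope of nonnegative vectors that are supported
on group $i$ and sum to $1/\sqrt s$ on each of its cells. Its center $\bar v_i$ has
norm $B^{-1/2}$. Given at most $M$ vectors, intersect this polytope with the set of
$v$ for which $v-\bar v_i$ is orthogonal to all of them. The intersection contains
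$\bar v_i$, so it has a vertex $v$. This vertex has at most $s+M$ nonzero entries, so
all but $M$ cells contain exactly one. Select in each cell an index at which $v$ is
nonzero, and put $\tilde v_i=v-\bar v_i$. Then
\[
\|\tilde v_i\|<\|v\|\le1,\qquad\|\tilde v_i-v_i\|\le\sqrt{2M/s}+B^{-1/2}.
\]

For $i\le N$, choose $\tilde v_i$ in this way once the queries of round $i$ are known,
orthogonal to all queries made so far. For $i>N$, choose it at the end, orthogonal
to all queries and to $\hat x$. Put $G=LI-\tilde V(LI-J)\tilde V^T$ and
$b=b^0+\rho\tilde v_1$. Since $J$ is tridiagonal, the answers of round $p$ involve only
$\tilde v_1,\dots,\tilde v_p$, so the construction is consistent. The groups are
disjoint, so $\|\tilde V\|<1$ and $\|\tilde V-V\|\le\eta/(1+2L+|\rho|)$. All the
assertions follow.
\end{proof}

\subsection{The exact lower bound for hard thresholding}

\begin{Thm}\label{low-hard}
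Let $N,q\ge1$, $L,\Delta>0$ and $\varepsilon\in(0,1)$. There are $n$, $k$ and a
$k$-sparse $x^0\in\R^n$ with the following property. For every randomized
$(N,q)$-algorithm there is an instance of \eqref{P0} with
\[
(1-\varepsilon)LI\preceq A^TA\preceq LI,\qquad F(x^0)-\inf F\le\Delta,
\]
on which, with probability at least $1-\varepsilon$,
\[
\G(\hat x)\ge(1-\varepsilon)\frac{\Delta}{2N+1}.
\]
One can take $k=N+1$. For deterministic algorithms one can instead take $n$ and $k$
polynomial in $N$, $q$ and $1/\varepsilon$.
\end{Thm}

\begin{proof}
Rescaling $A$, $y$ and $x^0$ changes $(L,\Delta)$ arbitrarily and preserves
$\G/\Delta$. So we may take $L=1$ and choose $\Delta$ below. Let $d=N+1$. For
$\xi\in\R^d$, put
\[
\Phi(\xi)=\xi_1+\frac12\sum_{i=1}^N(\xi_i+\xi_{i+1})^2,\qquad
\Gamma(\xi)=\ip{\nabla\Phi(\xi)}{\one-\xi}.
\]
For $a,a'\in[0,1]$ one has $(a+a')(2-a-a')\ge a(1-a')\ge a-a'$. Therefore every
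$\zeta\in[0,1]^d$ satisfies $0\le\Phi(\zeta)\le2N+1$ and
\begin{equation}\label{tele}
\Gamma(\zeta)=1-\zeta_1+\sum_{i=1}^N(\zeta_i+\zeta_{i+1})(2-\zeta_i-\zeta_{i+1})
\ge1-\zeta_d .
\end{equation}

Let $c>0$ be small. Apply Lemma \ref{hide} with $J=I-c\nabla^2\Phi$, $\rho=c$,
$\eta=c^2$ and $b^0=\one/\sqrt s$. Since $0\preceq\nabla^2\Phi\preceq4I$, we have
$A^TA\succeq(1-5c)I$. Take $k=ds$ and $x^0=b^0_{T_0}$, where $T_0$ is any fixed set of
size $k$. Up to an additive constant,
\[
f(x)=f_0(x)-c\,\Phi(V^Tx)+f_1(x),\qquad f_0(x)=\tfrac12\|x\|^2-\ip{b^0}{x}+\tfrac d2,
\]
where $f_1(0)=0$ and $\|\nabla f_1(x)\|\le c^2(1+\|x\|)$. Below, $C$ denotes positive
quantities that depend only on $N$, and do so polynomially.

Let $x$ be $k$-sparse, and let $T$ be a set of size $k$ containing its support. Put
$\delta=\|x-b^0_T\|$ and $\zeta=V^Tb^0_T$. Then
\[
f_0(x)=\delta^2/2,\qquad \zeta_i=|T\cap S_i|/s\in[0,1],\qquad
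\|V^Tx-\zeta\|\le\delta,\qquad\|x\|\le\sqrt d+\delta .
\]
For $c$ below the reciprocal of a polynomial in $N$, it follows that
\[
f(x)\ge\tfrac12\delta^2-c(2N+1)-Cc(\delta+\delta^2)-Cc^2\ge-c(2N+1)-Cc^2 .
\]
Also $f(x^0)\le Cc^2$. We may therefore take $\Delta=c(2N+1)+Cc^2$, which does not
depend on the selection.

To bound the gap, use the $k$-sparse vector $z=V\one$ in \eqref{gap}. Since
$\nabla^2f_0=I$ and $f_0(z)=0$, we have
$\ip{\nabla f_0(x)}{x-z}-\frac12\|z-x\|^2=f_0(x)$. Hence, by \eqref{tele},
\[
\G(x)\ge f_0(x)+c\,\Gamma(V^Tx)+\ip{\nabla f_1(x)}{x-z}
\ge\tfrac12\delta^2+c(1-\zeta_d)-Cc(\delta+\delta^2)-Cc^2 .
\]
If $x=\hat x$ satisfies \eqref{miss}, then $\zeta_d\le\delta+c^2(\sqrt d+\delta)$, and so
$\G(\hat x)\ge c-Cc^2$. If $\hat x$ is not $k$-sparse, then $\G(\hat x)=\infty$. Taking
$c=\varepsilon/C$ with $C$ large enough completes the proof. The two statements about
$n$ and $k$ come from the two cases of Lemma \ref{hide}.
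\end{proof}

\begin{rem}
For $L=1$, every restricted isometry constant of the matrix in Theorem
\ref{low-hard} is at most $\varepsilon$. The vector $y$ is far from the image of any
$k$-sparse vector, so there is no conflict with \cite{Foucart,SZZM}. The theorem shows
that linear convergence to a noise ball cannot be upgraded, by any algorithm, to
linear convergence of $\G$ at a rate depending only on the RIP constant.
\end{rem}

\subsection{The lower bound for soft and firm thresholding}

\begin{Thm}\label{low-firm}
Let $N,q\ge1$, $0\le\sigma<L$, $\Delta>0$ and $\varepsilon\in(0,1)$. There are $n$ and
$\lambda>0$ such that the following holds for the MCP \eqref{MCP} and $x^0=0$. For
every randomized $(N,q)$-algorithm there is an instance with $\|A\|^2\le L$ and
$F(0)-\inf F\le\Delta$ on which, with probability at least $1-\varepsilon$,
\[
\G(\hat x)\ge10^{-5}\Big(\frac1{N^2}+\frac{\sqrt{\sigma/L}}{N}\Big)\Delta .
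\]
\end{Thm}

\begin{proof}
Rescaling $y$ and $\lambda$ preserves $\G/\Delta$, so we may again choose $\Delta$. Put
$\psi(t)=\phi(t)-\lambda t$. This function is nonincreasing and $2\lambda$-Lipschitz,
and it satisfies $\psi(t)\ge-\sigma t^2/2$ and $\psi(t)\ge-\lambda t$.

\emph{Step 1: Reduction to a tridiagonal problem.} Let $0\prec J\preceq LI$ be
tridiagonal, and let $\G_0$ be the gap \eqref{gap} of
\[
F_0(\xi)=\tfrac12\ip{\xi}{J\xi}-\rho\xi_1+\sum_{i=1}^d\psi(\xi_i).
\]
Let $U=\{\xi:\xi_i=0\text{ for }i>N\}$. Suppose that $F_0\ge-\Delta_0$ everywhere and
$\G_0\ge\gamma$ on $U$. We show that any ratio $\G(\hat x)/\Delta$ below
$\gamma/\Delta_0$ can then be forced.

Apply Lemma \ref{hide}(i) with $b^0=\lambda\one$. Split $x$ into its selected
coordinates $\xi=V^Tx$ and the remaining coordinates $x'$. Then
\begin{align*}
F(x)-F(0)&\ge F_0(\xi)+\tfrac{L-\sigma}2\|x'\|^2-\eta(1+\|x\|^2),\\
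\G(x)&\ge\G_0(\xi)+\tfrac{L-\sigma}2\|x'\|^2-C\eta(1+\|x\|^2),
\end{align*}
with $C$ independent of $n$ and $\eta$. For the second line, take $z=V\zeta$ in
\eqref{gap}, where $\zeta$ attains $\G_0(\xi)$, and note that
$\|\zeta\|\le C(1+\|\xi\|)$. Since $J\succ0$ and $\psi$ is Lipschitz, both $F_0$ and $\G_0$
are continuous and grow quadratically. Let $\eta\to0$. The first line gives
$F(0)-\inf F\le\Delta_0+o(1)$. The second gives $\G\ge\gamma$ outside a ball of fixed
radius. Inside that ball, \eqref{miss} and the uniform continuity of $\G_0$ give
$\G(\hat x)\ge\gamma-o(1)$. This proves the reduction.

To bound $\G_0$, we use vectors $\chi\ge0$ with $\chi\ne0$. Suppose that for some
$\Gamma\ge0$ and all $\tau>0$,
\begin{equation}\label{test}
\rho\chi_1-\ip{\xi}{J\chi}+\frac1\tau\sum_i\big(\psi(\xi_i)-\psi(\xi_i+\tau\chi_i)\big)
\ge\Gamma .
\end{equation}
Taking $z=\xi+\tau\chi$ in \eqref{gap} and optimizing over $\tau$ gives
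$\G_0(\xi)\ge\Gamma^2/(2L\|\chi\|^2)$. The sum in \eqref{test} is always nonnegative.
Let $\mathcal L$ be the path Laplacian, defined by
$\ip{\xi}{\mathcal L\xi}=\sum_{i<d}(\xi_i-\xi_{i+1})^2$, so that
$0\preceq\mathcal L\preceq4I$.

\emph{Step 2: The term $1/N^2$.} Take $d=N+1$, $J=\frac L4(\mathcal L+e_de_d^T)$ and
$\rho=1$. Then $0\prec J\preceq LI$ and $J\one=\frac L4e_d$. With $\chi=\one$ we get
$\G_0\ge1/(2Ld)$ on $U$. As $\lambda\to0$, the number $-\inf F_0$ tends to
$\frac12(J^{-1})_{11}=2d/L$. So any ratio below $1/(4d^2)$ can be forced, and
$1/(4d^2)\ge1/(16N^2)$. This settles the case $\sigma=0$.

\emph{Step 3: The term $\sqrt{\sigma/L}/N$.} Let $\sigma>0$ and $w=\sqrt{L/\sigma}>1$. Let
$\ell$ be the least odd integer with $\ell\ge\pi w/2$, so that $3\le\ell\le4w$. Put
\[
\theta=\frac\pi\ell,\quad d=N+\ell,\quad\lambda=\sigma,\quad
J=\frac L8\mathcal L+\frac\sigma2I,\quad\rho=\frac L4\sin\frac\theta2 .
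\]
Note that $\sin^2(\theta/2)\le\sigma/L$. Comparing the largest $\xi_i^2$ with the
smallest, and using $d\ge w$, we obtain
\begin{equation}\label{sob}
\|\xi\|_\infty^2\le\frac{\|\xi\|^2}d+2\|\xi\|\ip{\xi}{\mathcal L\xi}^{1/2}
\le\frac6{\sqrt{L\sigma}}\ip{\xi}{J\xi}.
\end{equation}
Split the quadratic term of $F_0$ into two equal parts. By \eqref{sob} and
$\rho^2\le L\sigma/16$,
\[
F_0(\xi)\ge\Big(\frac{\sqrt{L\sigma}}{24}\xi_1^2-\rho\xi_1\Big)
+\sum_i\Big(\frac\sigma8\xi_i^2-\sigma\xi_i\Big)\ge-\sigma\ell-2\sigma d .
\]
So we may take $\Delta_0=\sigma(2N+3\ell)$. We claim that $\G_0(\xi)\ge L/(96\ell^3)$ for
all $\xi\in U$. There are two cases.

Case I: some $\xi_i<-\frac12$. Take $\chi=\xi_-$. The off-diagonal entries of $J$ are
nonpositive, so \eqref{test} holds with $\Gamma=\ip{\chi}{J\chi}$. We have
$\Gamma\ge\frac\sigma2\|\chi\|^2$, and \eqref{sob} gives $\Gamma\ge\sqrt{L\sigma}/24$. Hence
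$\G_0(\xi)\ge\sigma\Gamma/(4L)\ge L/(96w^3)\ge L/(96\ell^3)$.

Case II: all $\xi_i\ge-\frac12$. If some entry is at least $1$, let $j\le N$ be the last
such index, and put $\chi_i=\sin((i-j)\theta)$ for $j<i<j+\ell$. Otherwise put
$\chi_i=\cos((i-\frac12)\theta)$ for $1\le i<(\ell+1)/2$. All other entries of $\chi$ are
zero. In both situations $\|\chi\|^2\le\ell/2$, and on the support of $\chi$ we have
$\xi_i<1$ and
\[
(J\chi)_i=\kappa\chi_i,\qquad\text{where}\quad
0<\kappa=\frac\sigma2+\frac L2\sin^2\frac\theta2\le\sigma .
\]
Since $\lambda=\sigma$, one has $\psi(t)-\psi(t+u)\ge\sigma t_+u$ for $t\le1$ and $u\ge0$. So
each index in the support contributes at least
$(\sigma(\xi_i)_+-\kappa\xi_i)\chi_i\ge0$ to the last two terms of \eqref{test}. What
remains comes from $\rho\chi_1$ and from the neighbors of the support. In the two
situations it equals, respectively,
\[
\frac L8\sin\theta\,(\xi_j+\xi_{j+\ell})\qquad\text{and}\qquad
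\frac L8\sin\theta\,(1+\xi_{(\ell+1)/2}).
\]
As $\sin\theta\ge2/\ell$, \eqref{test} holds with $\Gamma=L/(8\ell)$. Thus
$\G_0(\xi)\ge L/(64\ell^3)$, and the claim is proved.

If $N\ge\ell$, then $\gamma/\Delta_0\ge w^2/(480\ell^3N)\ge1/(30720\,wN)$. If $N<\ell$, the
ratio of Step 2 is at least $1/(64wN)$. So the better of the two ratios is at least
$(N^{-2}+(wN)^{-1})/61440$, which exceeds the stated bound.
\end{proof}

\begin{rem}
Take $\sigma=L/2$. Then $F$ is a quadratic plus a known convex separable function.
By Lemma \ref{env}(ii), finding a point with a subgradient of norm at most $\epsilon$
takes $\Omega(L\Delta/\epsilon^2)$ gradients, although the smooth part has a constant
Hessian. For unconstrained problems with a Lipschitz Hessian, accelerated methods
need only about $\epsilon^{-7/4}$ gradients \cite{CDHS18}. That improvement therefore
has no dimension-free counterpart for composite problems.
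\end{rem}

\subsection{Sharpness of the constant $\nu_N$}

\begin{Thm}\label{low-descent}
Let $N,q\ge1$, $0\le\sigma<L$, $0<\nu'<\nu_N$ and $\varepsilon\in(0,1)$. Take
$g=-\frac\sigma2\|\cdot\|^2$, $x^0=0$ and $\Delta=\infty$. If $n$ is a sufficiently large
multiple of $N+1$, then for every randomized $(N,q)$-algorithm there is an instance
with $\|A\|^2\le L$ on which, with probability at least $1-\varepsilon$,
\[
\|\nabla F(\hat x)\|^2>2\nu'\big(F(0)-F(\hat x)\big).
\]
\end{Thm}

\begin{proof}
Write $\nu=\nu_N$ and $d=N+1$. We build the instance from the coefficients of EHBT.

\emph{Step 1: A three-term recurrence.} On $\R^4$, let $[\cdot,\cdot]$ be the bilinear
form with matrix $\diag(1,-1,-1,1)$. Put $\Lambda=\diag(-\nu,0,-\sigma,L-\sigma)$ and
\[
X_i=(1,t_i,c_i,a_i)\quad(i\le d),\qquad X_{d+1}=(1,1,0,0).
\]
Let $\gamma_i=1/\mu_{i,i+1}$ for $i\le N$, and $\gamma_d=1/\nu$. By Lemma \ref{coef},
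$[X_i,X_i]=0$ for all $i$, and for $i\le d$,
\[
[X_i,\Lambda X_i]=[X_i,X_{i+1}]=0,\qquad\gamma_i[\Lambda X_i,X_{i+1}]=-1 .
\]
Put $Y_i^\pm=\gamma_{i-1}X_{i-1}\pm\gamma_iX_{i+1}$ for $2\le i\le d$. Put also
$Y_1^+=\gamma_1(X_2-t_2e_2)$ and $Y_1^-=e_2$. For every $i\le d$, the three vectors
$X_i,\Lambda X_i,Y_i^+$ are orthogonal to both $X_i$ and $Y_i^-$ in this form.

The vectors $X_i$ and $Y_i^-$ are linearly independent. Indeed, the second entry of
$Y_i^-$ minus $t_i$ times its first entry is $1$ for $i=1$ and negative for $i\ge2$. So
their orthogonal complement is a plane. The vectors $X_i$ and $\Lambda X_i$ are also
independent, as their first and fourth entries show. Hence
\begin{equation}\label{rec}
Y_i^+=\kappa_iX_i-m_i\Lambda X_i
\end{equation}
for some scalars $\kappa_i$ and $m_i$. The first entry gives $\kappa_i+\nu m_i>0$. The
fourth gives $\kappa_i-(L-\sigma)m_i<0$, because the $a_i$ alternate in sign. Thus
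$m_i>0$.

Let $H$ be the symmetric tridiagonal matrix with $H_{ii}=\kappa_i/m_i$ and
$H_{i,i+1}=-\gamma_i/\sqrt{m_im_{i+1}}$. Let $u,\tilde t,\tilde c,\tilde a\in\R^d$ be the
sequences $1,t_i,c_i,a_i$ multiplied by $\sqrt{m_i}$. The four entries of \eqref{rec}
read
\begin{equation}\label{four}
(H+\nu I)u=\gamma e_d,\qquad H\tilde t=\gamma e_d-\rho e_1,\qquad
H\tilde c=-\sigma\tilde c,\qquad H\tilde a=(L-\sigma)\tilde a,
\end{equation}
where $\gamma=\gamma_d/\sqrt{m_d}>0$ and $\rho=\gamma_1t_2/\sqrt{m_1}>0$. The vector
$\tilde c$ is positive and $\tilde a$ alternates in sign. By the Perron--Frobenius
theorem, $-\sigma$ and $L-\sigma$ are the extreme eigenvalues of $H$.

Let $H_1$ be $H$ without its first row and column. Since $\tilde t_1=0$, the matrix $H_1$
maps the positive vector $(\tilde t_2,\dots,\tilde t_d)$ to a nonzero nonnegative vector.
Pairing with the positive eigenvector of $H_1$ shows that $H_1\succ0$. By interlacing,
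all eigenvalues of $H$ except the smallest are positive.

\emph{Step 2: The tridiagonal problem.} Put $U=\{\xi:\xi_d=0\}$ and
\[
\Theta_\nu(\xi)=\|H\xi-\rho e_1\|^2+\nu\big(\ip{\xi}{H\xi}-2\rho\xi_1\big).
\]
The point $\xi^*=u-\tilde t$ lies in $U$, and $H\xi^*-\rho e_1=-\nu u$ by \eqref{four}. So
$\nabla\Theta_\nu(\xi^*)=-2\nu\gamma e_d$ is orthogonal to $U$. Since $H$ is symmetric and
$u_d=\tilde t_d$, \eqref{four} also gives $\nu\ip{u}{\tilde t}=\rho u_1$. Hence
$\Theta_\nu(\xi^*)=\nu^2\ip{u}{\tilde t}-\nu\rho u_1=0$. With $R=H(H+\nu I)$, we conclude
that
\[
\Theta_\nu(\xi)=\ip{\xi-\xi^*}{R(\xi-\xi^*)}\qquad(\xi\in U).
\]

We claim that $R$ is positive definite on $U$. If $\sigma=0$, then $R\succeq0$ and its
kernel is spanned by $\tilde c\notin U$. If $\sigma>0$, then $R$ is nonsingular with
exactly one negative eigenvalue, because $\nu>\sigma$. The vector $z=H^{-1}u$ satisfies
$Rz=\gamma e_d$, so $U$ is its $R$-orthogonal complement. It remains to check that
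$\ip{z}{Rz}<0$. By \eqref{four}, $\nu z=\tilde t-u+\rho H^{-1}e_1$. Therefore
\[
\nu\ip{z}{Rz}=\rho\ip{H^{-1}e_1}{\gamma e_d}
=\rho\ip{H^{-1}e_1}{H\tilde t+\rho e_1}=\rho^2\frac{\det H_1}{\det H}<0 ,
\]
and the claim follows.

Now $\Theta_{\nu'}=\frac{\nu'}\nu\Theta_\nu+(1-\frac{\nu'}\nu)\|H\xi-\rho e_1\|^2$, and the two
terms have no common zero in $U$. Thus $\Theta_{\nu'}(\xi)\ge c(1+\|\xi\|^2)$ on $U$ for
some $c>0$.

\emph{Step 3: Hiding.} Apply Lemma \ref{hide}(i) with $J=H+\sigma I$ and $b^0=0$. Split
$\hat x$ into $\xi$ and $x'$ as before, and let $\bar\xi$ be $\xi$ with its last entry set
to zero. If \eqref{miss} holds, then
\[
\|\nabla F(\hat x)\|^2+2\nu'\big(F(\hat x)-F(0)\big)
\ge\Theta_{\nu'}(\bar\xi)+(L-\sigma)^2\|x'\|^2-C\eta(1+\|\hat x\|^2),
\]
with $C$ independent of $n$ and $\eta$. The right side is positive for small $\eta$.
\end{proof}

\section{Conclusions}

We have determined how much acceleration is available to thresholding algorithms for
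least squares. For hard thresholding, the minimax gap is exactly $\Delta/(2N+1)$, and a
small change in the momentum term of HBHT attains it. For firm thresholding, the best
possible gain over the bound $\Delta/(N+1)$ has order $\min\{N,\sqrt{L/\sigma}\}$. The best
constant in the $N$-step sufficient decrease inequality is $\nu_N$.

These are dimension-free worst-case statements, and they do not exclude larger gains on
random instances such as those tested in \cite{SZZM}. Our bounds for randomized
algorithms need a very large dimension, which we have not estimated. For $0\le\sigma<L$,
the minimax gap is determined only up to an absolute factor. Theorem \ref{low-descent}
does not close this gap, because it concerns the decrease actually achieved and allows
$F$ to be unbounded below. Finding the exact factor remains open.

\end{document}
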